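# How Far Policy Evaluation Can Replace Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about whether a GFlowNet can be obtained by evaluating the uniform policy on rescaled rewards. Bengio et al. (2021) proved that it can on trees. They conjectured that on any DAG the rescaling can be read off from a state's number of paths, number of parents and allowed actions. We refute this, and determine how much correction is needed instead.

Allow the return to be reweighted on at most $k$ transitions of each trajectory, with each weight computed from $q$ queries to the environment, path counts included. On layered DAGs of horizon $H$ and in-degree at most two, the least $k$ that suffices in the worst case is $(1+o(1))H/\log_2 q$ whenever $\log H\ll\log q\ll H$. Rescaling only the terminal reward takes $2^{\Omega(H)}$ queries, even for a constant reward and exact policy evaluation. When path counts are unavailable, the same trade-off holds for entropy-regularized RL up to a constant factor.

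The conjecture also fails in an idealized fragment-based molecule domain. There, for a constant reward, every rescaling of the conjectured form has total variation error tending to one, although the correct rescaling can be computed in polynomially many arithmetic operations.

## 1 Introduction

A GFlowNet builds an object $x$ step by step and aims to return it with probability proportional to a reward $R(x)$. The difficulty is that many action sequences can build the same object. Bengio et al. (2021, Proposition 1) showed that methods designed for trees then overweight $x$ by its number of paths. They introduced flow matching to remove this bias.

The same paper suggests that a simpler tool might suffice. On a tree, the flow is the action-value function of the uniform policy, up to an explicit rescaling (their Proposition 4). Their Appendix A.2 conjectures an extension to all DAGs, with a rescaling determined by path counts, parent counts and action sets. If so, reward-proportional sampling would be ordinary policy evaluation with a modified terminal reward. He et al. (2025) obtained such an equivalence for DAGs that satisfy a path-invariance condition. At the other extreme, one can remove the bias on any DAG by modifying the reward of *every* transition (Tiapkin et al., 2024; Deleu et al., 2024).

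**We ask how many transitions must be modified, given a budget for computing each modification.** The conjecture proposes that one suffices. We show that with a polynomial budget, the worst-case answer is within a logarithmic factor of all of them.

Our contributions are the following.

- We identify the only rescaling that can satisfy the conjectured identity. It is determined by the visit probabilities of the uniform policy (Proposition 1).
- We prove matching worst-case bounds on the number of corrections for layered DAGs of in-degree at most two (Propositions 2 and 3). The lower bound lets the method choose where to correct, query any state, and evaluate the policy exactly.
- We refute the conjecture in a rooted molecule domain with two building blocks, and give an exact replacement for it there (Propositions 4 and 5).

## 2 Obtaining flows by policy evaluation

Consider a finite DAG with root $s_0$, from which every state is reachable. Its sinks form the set $\mathcal X$ of terminal states, which have rewards $R(x)>0$. An edge is a pair $(s,a)$ with $a\in\mathcal A(s)$, and it leads to $T(s,a)$. Two actions may lead to the same state. Write $n(s)$ for the number of paths from $s_0$ to $s$, and $n_p(s)$ for the number of edges into $s$.

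A positive function $F$ on edges is a *valid flow* if in-flow equals out-flow at each nonterminal $s\ne s_0$, and the in-flow of each terminal $x$ is $R(x)$. The target distribution is $p(x)\propto R(x)$. We measure error by
$$\mathrm{TV}(\pi,p)=1-\sum_x\min\{\pi(x),p(x)\}.$$

Let $\mu(a|s)=1/|\mathcal A(s)|$ be the uniform policy, and let $d(s)$ be the probability that it visits $s$. Let $Q^\mu(s,a;\hat R)$ be its expected terminal reward after $(s,a)$, when the reward is $\hat R$. The conjecture asks for a function $f$ of $n(s)$, $n_p(s)$ and $\mathcal A(s)$ such that
$$F(s,a)=f(s)\,Q^\mu(s,a;\hat R),\qquad \hat R(x)=f(x)R(x),\tag{1}$$
is a valid flow.

### 2.1 Corrected action-values

Although a DAG usually carries infinitely many valid flows, Eq. (1) leaves no choice.

**Proposition 1.** *Let $f$ be any positive function on states. Eq. (1) defines a valid flow if and only if, for some $C>0$,*
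$$f(s)=\frac{C\,d(s)}{|\mathcal A(s)|}\quad(s\notin\mathcal X),\qquad f(x)=\frac1{C\,d(x)}\quad(x\in\mathcal X).$$

*Proof.* Let $V(s)>0$ be the expected value of $\hat R$ under $\mu$ from $s$. At a nonterminal $s'\neq s_0$, the in-flow is $V(s')\sum_{T(s,a)=s'}f(s)$ and the out-flow is $V(s')f(s')|\mathcal A(s')|$. Put $h(s)=f(s)|\mathcal A(s)|$. Conservation is then equivalent to
$$h(s')=\sum_{T(s,a)=s'}\frac{h(s)}{|\mathcal A(s)|}.$$
This is the recursion for $d$, so it holds exactly when $h=Cd$ with $C=h(s_0)$. The in-flow of a terminal $x$ is then $R(x)f(x)\,C\,d(x)$, which determines $f(x)$. ∎

The formula in the conjecture also lists $s$ itself among the arguments of $f$. If this permits arbitrary dependence on the graph, Proposition 1 gives a solution. The substance of the conjecture is therefore how little $f$ needs to know. We study this question in a model that allows much more than the three statistics of a single state.

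Give each edge a *base weight* $b(s,a)$ and a *factor* $c(s,a)>0$, and define
$$V(x)=R(x),\qquad Q(s,a)=c(s,a)V(T(s,a)),\qquad V(s)=\sum_a b(s,a)Q(s,a).$$
The sampler is $\pi(a|s)=b(s,a)Q(s,a)/V(s)$. Its probabilities telescope along a trajectory, so
$$\pi(x)\propto R(x)W(x),\qquad W(x)=\sum_{\tau:\,s_0\to x}\ \prod_{e\in\tau}b(e)c(e).\tag{2}$$
We call $\prod_{e\in\tau} b(e)c(e)$ the *weight* of a path $\tau$. We consider two base weights.

- **Uniform evaluation** has $b=\mu$. Eq. (1) is the case where $c=f(x)$ on edges into a terminal $x$, and $c=1$ elsewhere.
- **Path summation** has $b=1$. Here $\log V$ is the optimal value in entropy-regularized RL with transition rewards $\log c$ and terminal reward $\log R$. Taking $c=1$ gives the biased law $\pi(x)\propto n(x)R(x)$.

An edge with $c\neq1$ is called a *correction*.

### 2.2 The cost of sparse corrections

In this section the DAG is *layered*: each edge increases depth by one, and all terminals have depth $H$. Every state has in-degree at most two.

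A *query* names any state. It returns the state's depth, its reward, and its incoming and outgoing edges with their endpoints. If *path counts are available*, it also returns $n(s)$.

A **$(k,q)$-scheme** is an algorithm that, given an edge, computes its factor with at most $q$ adaptive queries. On every DAG of the class under consideration, each trajectory must contain at most $k$ corrections. Computation is unlimited, and all calls may share a random seed. A learned factor is covered by counting its training queries in $q$. The values $V$ and $Q$ are then computed exactly at no cost.

The conjecture would give an exact $(1,1)$-scheme for uniform evaluation with path counts. A direct construction achieves the following.

**Proposition 2.** *For either base weight and $1\le k\le H$, there is a $(k,2^{\lceil H/k\rceil+1})$-scheme with $\pi=p$ for every reward. It does not use path counts.*

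*Proof.* Choose depths $0=t_0<\dots<t_k=H$ with gaps at most $\lceil H/k\rceil$. For $s$ at depth $t_i$, $i\geq1$, let $B(s)$ be the total base weight of the paths from depth $t_{i-1}$ to $s$. Backward search computes it with fewer than $2^{\lceil H/k\rceil+1}$ queries. Give every edge into such an $s$ the factor $1/B(s)$, and give all other edges the factor 1. By induction on $i$, the paths from the root to any state at depth $t_i$ have total weight one. Thus $W\equiv1$. ∎

Our main result is that this construction is essentially optimal.

**Proposition 3.** *Let $k\ge1$ and $\ell\ge3$ be integers. In each case below there is a distribution over layered DAGs of horizon $H$, with in-degree at most two and $R\equiv1$, on which every $(k,q)$-scheme satisfies*
$$\mathbb E\,\mathrm{TV}(\pi,p)\ \ge\ 1-16H^2(q+1)\,2^{-\ell}.$$

*(a) Uniform evaluation with path counts, when $H\ge(k+1)(\ell+11)$.*

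*(b) Uniform evaluation with path counts and out-degree at most two, when $H\ge(k+1)(11\ell+1)$.*

*(c) Path summation without path counts and with out-degree at most two, when $H\ge(k+1)(11\ell+1)$.*

Taking $k=1$ in (a) refutes the conjecture. Any terminal rescaling with expected error at most $1/2$ on all these DAGs needs $\Omega(2^{H/2}/H^2)$ queries.

More generally, let $k^*$ be the least $k\geq1$ for which some $(k,q)$-scheme for uniform evaluation with path counts has expected error at most $1/2$ on every DAG of this section. For $q\ge4$, Proposition 2 and part (a) with $\ell=\lfloor H/(k+1)\rfloor-11$ give
$$\frac{H}{\log_2(q+1)+2\log_2H+17}-1\ \le\ k^*\ \le\ \left\lceil\frac{H}{\lfloor\log_2q\rfloor-1}\right\rceil.$$
(If that value of $\ell$ is below 3, the left inequality is immediate.) Hence $k^*\sim H/\log_2q$ when $\log H\ll\log q\ll H$. Parts (b) and (c) give the same order of growth. When $q$ is a fixed positive power of $H$, the answer is $\Theta(H/\log H)$ in all three cases.

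The proof hides a few very heavy paths among the ancestors of a few terminals. It is not enough to show that a single factor cannot find them. Eq. (2) sums over exponentially many paths, whose factors together may inspect the whole graph and may be arbitrarily large. We use positivity instead: a small random change to the graph is unlikely to destroy much weight. Our change is reversible, so it is also unlikely to create much weight.

*Proof.* Put $m=2^\ell$ and $r=k+1$. Fix the seed of the scheme; the general case follows by averaging.

**Fronts.** A *front* is a layered DAG with one entrance and $N=mM$ exits, for an integer $M$. The *mass* of an exit is the total base weight of the paths to it. We need a front and a number $\kappa>0$ with two properties.

1. There are $m$ exits, called *heavy*, each of mass at least $\kappa$.
2. All but at most $M/m$ exits are *light*, meaning that they have mass at most $\kappa/(m^2N)$.

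For (a), take a path $u_0,\dots,u_5$. Give each of $u_0,\dots,u_4$ another $m-1$ children, each of which has $m$ leaf children. Below $u_5$ put a complete $m$-ary tree of depth 5. Extend all leaves to depth 10 by chains. Then $N=m^5+5m(m-1)\le m^6$.

The $m$ exits below one of the added children of $u_0$ have mass $\kappa=m^{-2}$. The exits below $u_5$ have mass $m^{-10}\le\kappa/(m^2N)$. The exits not below $u_5$ number $5m(m-1)\le m^3\le M/m$, since $m\geq 8$.

For (b), replace each $m$-way branching by a complete binary tree of depth $\ell$, and pad to depth $10\ell$. The masses are unchanged.

For (c), give the entrance two children. Below the first, put a complete binary tree with $m^3$ leaves. Below the second, put $6\ell$ consecutive pairs of parallel edges, followed by a complete binary tree with $m$ leaves. Pad to depth $10\ell$. The two kinds of exit have masses $1$ and $\kappa=m^6$, and $N=m^3+m$. Both properties hold.

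**The graph.** A *stage* consists of three parts:

- a front;
- a layer of edges given by a bijection $\sigma$ from the exits to a set of *slots* $[M]\times[m]$;
- for each $o\in[M]$, a complete binary in-tree of depth $\ell$ that merges the slots $(o,\cdot)$ into an *output* $o$.

All edges after the front have base weight one. A *route* is a path from the entrance of a stage to one of its outputs.

Start with one copy of stage 1. For $j<r$, make each output of each copy of stage $j$ the entrance of a new copy of stage $j+1$. All copies of stage $j$ use the same bijection $\sigma_j$. Prepend a chain to the first front to make the horizon $H$. The terminals are the sequences $x\in\mathcal X=[M]^r$. A state is named by the preceding outputs and its position within its stage.

Let $G$ be this graph with independent, uniformly random $\sigma_1,\dots,\sigma_r$. Write $W_G(x)$ for the weight in Eq. (2) and $Z_G=\sum_xW_G(x)$, so that $\pi_G(x)=W_G(x)/Z_G$.

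In (a) and (b), the front is a tree, so path counts do not depend on the bijections. In all three cases, therefore, a query reveals at most one entry $\sigma_j(i)$, and nothing else that is random.

**Footprints and swaps.** The *footprint* of an edge is the set of entries revealed while computing its factor, together with its own entry if it joins an exit to a slot. If another graph of the family agrees on the footprint, it contains that edge with the same factor and base weight. The footprint of a set of at most $H$ edges is the union of theirs, and has at most $H(q+1)$ entries.

A *swap in stage $j$ toward $o$* chooses a heavy exit $i$ and an index $w\in[m]$, uniformly and independently. It exchanges the values of $\sigma_j$ at $i$ and at $\sigma_j^{-1}(o,w)$. Any given entry changes with probability at most $2/m$. Suppose at most one swap is made in each stage. A fixed footprint of at most $H$ edges is then *hit*, meaning that one of its entries changes, with probability at most
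$$\gamma=2H(q+1)/m.$$
Markov's inequality gives the following fact.

> $(*)$ Fix a positively weighted collection of sets of at most $H$ edges. With probability at least $1-2\gamma$, the sets whose footprints are not hit carry at least half the total weight.

Now draw $x$ uniformly and independently of $G$. For each $j$, independently draw a swap in stage $j$ toward $x_j$. Let $G_j$ be $G$ with only the $j$th swap applied, and let $G_*$ be $G$ with all swaps applied.

**Step 1: a swap rarely doubles the total weight.** Applying $(*)$ to the trajectories of $G$ gives $\Pr[Z_{G_j}<Z_G/2]\le2\gamma$.

The slot $(x_j,w)$ is uniform, so the second exit in the swap is uniform and independent of $G$ and $i$. Thus $G_j$ arises by composing the uniform bijection $\sigma_j$ with an independent random involution. It follows that $(G,G_j)$ and $(G_j,G)$ have the same law. Hence
$$\Pr[Z_{G_j}>2Z_G]\le2\gamma.\tag{3}$$

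**Step 2: some swap greatly increases the weight of $x$.** Call $x$ *clean* if, in every stage $j$ of $G$, all exits matched to the slots $(x_j,\cdot)$ are light. By property 2, $x$ is clean with probability at least $1-r/m$.

Fix $G$ and a clean $x$. We claim that, with probability at least $1-3r\gamma$ over the swaps,
$$W_{G_j}(x)\ge\tfrac12m^2M\,W_G(x)\quad\text{for some }j.\tag{4}$$

In stage $j$, consider only routes to $x_j$ in the copy indexed by $x_1,\dots,x_{j-1}$. The weight of $x$ is the product, over stages, of the total weights of these routes.

Call stage $j$ *marked* if one of these routes contains a correction in $G$. Choose such a route $\rho_j$, depending only on $G$ and $x$. Call an unmarked stage $j$ *spoiled* if, in $G_j$, a route through the swapped heavy exit contains a correction. Choose such a route $\rho_j$, depending only on $G$, $x$ and the $j$th swap.

For a marked stage, $\rho_j$ is independent of all swaps. For a spoiled stage, it is independent of the swaps that turn $G_j$ into $G_*$. So, except with probability $r\gamma$, every chosen route is present in $G_*$ with its factors unchanged. On this event, some stage is neither marked nor spoiled. Otherwise the chosen routes would join into a trajectory of $G_*$ with at least $r=k+1$ corrections.

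Next, for each $j$, apply $(*)$ to the tuples consisting of one route from each stage other than $j$. Except with probability $2r\gamma$, the following holds for all $j$: the product of the weights of the other stages is at least half as large in $G_j$ as in $G$.

Suppose both events hold, and take a stage $j$ that is neither marked nor spoiled. In $G$, its routes are uncorrected and pass through $m$ light exits. Their total weight is at most
$$m\cdot\frac{\kappa}{m^2N}=\frac{\kappa}{m^2M}.$$
In $G_j$, the routes through the heavy exit are uncorrected and have total weight at least $\kappa$. This proves (4).

**Step 3: few terminals receive their share.** Call $x$ *covered* if $\pi_G(x)\ge1/(m|\mathcal X|)$. Terminals that are not covered have total probability at most $1/m$ under $\pi_G$. Therefore
$$1-\mathbb E\,\mathrm{TV}(\pi_G,p)\le\frac1m+\Pr[x\text{ is covered}].$$

If $x$ is covered, (4) holds for $j$, and $Z_{G_j}\le2Z_G$, then
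$$\pi_{G_j}(x)\ge\frac{mM}{4|\mathcal X|}.\tag{5}$$
For a fixed $j$, condition on $G$, $x_j$ and the $j$th swap. This determines $G_j$, while $x$ remains uniform over $|\mathcal X|/M$ terminals. The conditional mean of $\pi_{G_j}(x)$ is therefore at most $M/|\mathcal X|$. So (5) has probability at most $4/m$.

Combining this with (3) and Step 2 gives
$$1-\mathbb E\,\mathrm{TV}(\pi_G,p)\le\frac1m+\frac rm+3r\gamma+r\Big(2\gamma+\frac4m\Big)\le\frac{16\,rH(q+1)}m.$$
Since $r\le H$, the proof is complete. ∎

The sampling problems in (a) and (b) are easy. Every terminal has exactly $m^r$ paths. Choosing an exit uniformly in each stage therefore samples $p$ exactly, without any query. The hardness comes entirely from requiring the sampler to be a sparsely corrected evaluation of the uniform policy.

## 3 Related Work

The closest work is that of He et al. (2025), who develop the tree result of Bengio et al. (2021) into a training method. Their extension to DAGs assumes that a product of ratios of action counts to parent counts is the same along all paths to a state. Our results concern what happens without that assumption. Eq. (2) is the familiar Doob transform, used in linearly solvable control (Todorov, 2006), and Proposition 1 is an elementary consequence of the same calculation.

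Tiapkin et al. (2024) and Deleu et al. (2024) reduce GFlowNets to entropy-regularized RL by adding the logarithm of a backward policy to each transition's reward. With a uniform backward policy, this is Proposition 2 for $b=1$ and $k=H$. Proposition 3(c) shows that, with polynomially many queries, the number of corrections can be reduced by at most a logarithmic factor in the worst case. Mohammadpour et al. (2024) use the terminal correction $1/n(x)$, which is why part (c) must exclude path counts. Parts (a) and (b) show that path counts do not rescue uniform evaluation. In contrast, the bias caused by graph symmetries can be removed by rescaling the reward (Kim et al., 2025).

Query lower bounds for counting in implicit trees go back to Stockmeyer (1985). Joining trees through random connections is reminiscent of Childs et al. (2003). Fact $(*)$ is a standard way to exploit nonnegative combinations of shallow decision trees, known as conical juntas (Göös et al., 2016). Section 4 uses the random chains of Lubell (1966), in the spirit of Erdős (1945), and the continuous-time embedding of Athreya and Karlin (1968).

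## 4 Results on a molecule domain

The graphs above were built to be hard. We now show that the conjecture also fails in an idealized version of the fragment-based domain that motivated it.

Start from a scaffold with one free *stem*, and fix a library of $\lambda$ blocks. Attaching a block consumes a free stem and adds that block's own ordered list of stems. A *molecule* is the resulting rooted tree, regardless of the order in which it was assembled. While there are fewer than $L$ blocks, the agent may attach any block to any free stem, or stop. With $L$ blocks it must stop. Stopping leads to a terminal copy of the molecule.

### 4.1 The conjectured statistics are insufficient

Take two blocks: $\alpha$, which adds one stem, and $\beta$, which adds two. The *profile* of a molecule consists of its underlying unlabelled rooted tree and its number of $\beta$ blocks.

The tree determines the depth, the number of paths and the number of parents. The block counts determine the action set, once the free stems are numbered consecutively. So the profile determines all the statistics in the conjecture, both before and after stopping.

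**Proposition 4.** *In this two-block domain, let $R\equiv1$ and let $f$ be any positive function of the profile, possibly depending on $L$. The policy $\pi(a|s)\propto Q^\mu(s,a;fR)$ satisfies*
$$\mathrm{TV}(\pi,p)\ge1-O\!\left(\frac{\log L}{\sqrt L}\right),$$
*with an absolute implied constant.*

The proof is in Appendix A.1. A branching block placed early enlarges the action set for longer, and so makes the molecule less likely under $\mu$. A typical molecule has linearly many places where two blocks can be exchanged without changing its profile. These exchanges spread the visit probabilities over many orders of magnitude.

### 4.2 The correct rescaling is computable

Path invariance fails in this domain already for a $\beta$ that carries one $\alpha$ and one $\beta$. Nevertheless, the rescaling of Proposition 1 is tractable once $f$ may read the whole molecule.

**Proposition 5.** *For any fixed library, the function $f$ of Proposition 1 with $C=1$ can be evaluated exactly at any state, using a number of rational arithmetic operations polynomial in $L$.*

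The proof is in Appendix A.2. In this domain, a single exact evaluation of the uniform policy therefore yields a valid flow for any reward.

## 5 Discussion & Limitations

The equivalence between flows and uniform action-values extends from trees to DAGs in exactly one way of the form (1). The required rescaling is not a function of the conjectured statistics, and in general it takes exponentially many queries to compute. Spreading the correction along the trajectory reduces the cost. In the worst case, each doubling of the query budget lets a correction cover about one more step.

**Limitations.** Proposition 3 is a worst-case query bound for two particular base weights. Structured environments can be much easier, as Proposition 5 shows.

We count corrections on every trajectory, including those the sampler avoids. Some such convention is necessary. In path summation, assigning a tiny factor to all but one incoming edge of each state gives an accurate sampler whose typical trajectory meets no correction.

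Our molecule domain has a fixed scaffold and no chemical symmetries. Proposition 4 is asymptotic, and does not quantify the error for the eight-block molecules of the original experiments.

## A Appendix

For a molecule $x$, let $D(x)$ be the probability that $\mu$ builds $x$ at some point before stopping. Its terminal copy has visit probability $D(x)/|\mathcal A(x)|$, where $\mathcal A(x)$ is the action set before stopping.

### A.1 Proof of Proposition 4

We may assume that $L$ is large. By Eq. (2), $\pi(x)$ is proportional to $D(x)$ within each profile. If $x$ has $z$ blocks, then
$$D(x)=\sum_{\text{orders}}\ \prod_{t=0}^{z-1}\frac1{3+2B_t}.\tag{6}$$
The sum is over assembly orders, in which each block follows its parent. Here $B_t$ counts the $\beta$ blocks among the first $t$.

A block is *bare* if all its stems are free. A *switch* is a block whose entire subtree has one of two forms:

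- form 0: an $\alpha$ carrying a bare $\beta$;
- form 1: a $\beta$ carrying a bare $\alpha$ on its first stem, with its second stem free.

The subtrees of distinct switches are disjoint. Flipping the form of one preserves the profile and the locations of all switches. The molecules are thus partitioned into cubes $\{0,1\}^\nu$, where $\nu$ is the number of switches. Molecules in the same cube have the same assembly orders.

**Step 1: most molecules have many switches.** List the blocks of a molecule in preorder, recording each block's type and which of its stems are occupied. There are six symbols: two with no children, three with one child, and one with two children.

Draw $z$ independent symbols, giving a symbol with $i$ children probability proportional to $2^{i/2}$. The mean number of children is one. All words that encode a molecule have $z-1$ children in total, so they are equally likely. By the cycle lemma, the probability of encoding a molecule is $1/z$ times the probability that the total is $z-1$. By the local central limit theorem, this is $\Theta(z^{-3/2})$.

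Count the pairs of positions $(2i-1,2i)$ that hold an occupied $\alpha$ followed by a bare $\beta$. This count is binomial with mean $\Theta(z)$. It is at least half its mean except with probability $e^{-\Omega(z)}$, and this remains true after conditioning on encoding a molecule. Each such pair is then a switch.

The number of molecules at least doubles from one size to the next, since either block can be inserted next to the scaffold. So all but an $e^{-\Omega(L)}$ fraction have size at least $L/2$. Consequently, for an absolute $c_1>0$, all but an $e^{-\Omega(L)}$ fraction have $\nu\ge c_1L$.

**Step 2: a random flip reduces $D$ by a constant factor on average.** Fix a molecule with $\nu\ge c_1L$, whose set $U$ of form-0 switches has size at least $\nu/4$. Draw an assembly order with probability proportional to its term in (6).

For a switch in $U$, let $i<j$ be the positions of its $\alpha$ and its $\beta$. Flipping it increases $B_t$ by one for $i\le t<j$, and leaves the other $B_t$ unchanged. This multiplies the term of that order by at most
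$$\Big(1-\frac1{L+3}\Big)^{j-i}.$$

Condition on the relative order of all blocks other than this $\beta$. This fixes $i$, and $j$ can take any value in $\{i+1,\dots,z\}$. Moving the $\beta$ one position later cannot increase any $B_t$, so the conditional probabilities of these values are nondecreasing. Hence $j-i\ge(z-i)/2$ with probability at least $1/2$.

In every order, the values $z-i$ for the switches in $U$ are distinct positive integers. At least half of them are therefore at least $|U|/2$. For a uniformly random switch in $U$, it follows that $j-i\ge|U|/4$ with probability at least $1/4$. The molecule $x'$ obtained by flipping that switch satisfies
$$\frac{\mathbb E\,D(x')}{D(x)}\le\frac34+\frac14\exp\Big(-\frac{|U|}{4(L+3)}\Big)\le1-c_2,\tag{7}$$
for an absolute $c_2>0$.

**Step 3: few molecules have approximately the right probability.** Put $y(x)=\pi(x)/p(x)$ and $I=[L^{-1/2},L^{1/2}]$. Molecules with $y(x)\notin I$ contribute at most $2L^{-1/2}$ to $\sum_x\min\{\pi(x),p(x)\}$. It remains to bound the fraction of molecules with $y(x)\in I$.

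Fix a cube with $\nu\ge c_1L$. Start from its all-zero point and flip the switches in uniformly random order, obtaining $x_0,\dots,x_\nu$. Within the cube, $y$ is proportional to $D$, and (7) applies at each time $t\le3\nu/4$.

Condition on the chain up to the first time $t_0$ at which $y(x_{t_0})\in I$, if there is one. For $t_0+i\le3\nu/4$, Markov's inequality gives
$$\Pr[y(x_{t_0+i})\in I]\le\min\{1,\,L(1-c_2)^i\}.$$
Summing over $i$ shows that $\sum_{t\le3\nu/4}\Pr[y(x_t)\in I]=O(\log L)$.

Each $x_t$ is uniform on level $t$ of the cube. The fraction of the cube with $y\in I$ is therefore
$$\sum_t\binom\nu t2^{-\nu}\Pr[y(x_t)\in I]\le O(\nu^{-1/2}\log L)+e^{-\Omega(\nu)}.$$
Together with Step 1, this proves the proposition. ∎

### A.2 Proof of Proposition 5

Remove the size limit, which does not change $D(x)$ for molecules with at most $L$ blocks. Give every pair of a free stem and a block an independent rate-one exponential clock. When a clock rings, attach that block to that stem. Add an independent rate-one clock for stopping. All available actions have the same rate, so the sequence of actions has the law of $\mu$.

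Ignore the stopping clock for the moment. Let $g_x(t)$ be the probability that a stem which is free at time zero carries exactly $x$ at time $t$. For the empty molecule, $g_\varnothing(t)=e^{-\lambda t}$. Distinct stems evolve independently. So if the first block of $x$ carries the possibly empty molecules $x_1,\dots,x_h$ on its stems, then
$$g_x(t)=\int_0^te^{-\lambda(t-u)}\prod_{i=1}^hg_{x_i}(u)\,du.\tag{8}$$

Let $\phi(x)$ be the number of free stems of $x$. Computing the probability of stopping at $x$ in two ways gives
$$\frac{D(x)}{1+\lambda\phi(x)}=\int_0^\infty e^{-t}g_x(t)\,dt.\tag{9}$$

By induction in (8), $g_x$ is a rational linear combination of functions $t^ie^{-\lambda jt}$. Here $i$ is at most the number of blocks, and $j$ is at most the total number of stems, including the initial one. Indeed, products add these indices, while the convolution raises $i$ by at most one and introduces only the exponent $j=1$.

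For a fixed library there are thus $O(L^2)$ coefficients. Each of the $O(L)$ products and convolutions takes polynomially many arithmetic operations. Finally,
$$\int_0^\infty e^{-t}\,t^ie^{-\lambda jt}\,dt=\frac{i!}{(1+\lambda j)^{i+1}},$$
so (9) yields $D(x)$. This gives the visit probabilities of $x$ and of its terminal copy, and hence $f$ by Proposition 1. ∎
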